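# Boosting Greedy Random Forests Reduces Bias to Every Order; Exact Asymptotics and Optimality in Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boosted forest adds to a random forest further forests, each fitted to the residuals left by its predecessors. The method is meant to reduce bias, but existing analyses of its bias concern base learners that do not adapt to the response. We determine the bias for greedy CART forests when the covariates follow a high-dimensional Gaussian factor model. With trees of depth $D$, the error of $M$ forests is asymptotic to $D^{-M}\mathcal N^Mf$, where $\mathcal N$ is an explicit nonlinear Laplacian. This holds in mean square for linear signals, and away from critical points for general smooth signals. We also show that no splitting rule gives a smaller order with $M$ forests. The best risk of $M$ forests for a linear signal is therefore of order $(\log n)^{-2M}$. In particular, for every $\epsilon>0$, a one-step boosted forest trained on $n^\epsilon$ observations eventually beats every single forest of balanced trees with moderately large leaves trained on $n$. The results allow bootstrap samples and out-of-bag residuals, and do not require honesty.

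## 1 Introduction

The one-step boosted forest of Ghosal and Hooker (2021) is the sum of two random forests, the second fitted to the residuals of the first. The idea goes back to Breiman (2001b) and was also studied by Zhang and Lu (2012). Ghosal and Hooker found that it improves on a single forest in each of eleven benchmark datasets, and attributed this to smaller bias. Their theorems, however, describe fluctuations about the estimator's own mean. They leave open how much bias is removed, whether a better-tuned single forest could do as well, and whether later steps continue to help.

For a fixed linear smoother $K$ these questions are classical. The bias after $M$ fits is $(I-K)^Mf$, and each fit raises its order. This argument needs the bias left by one fit to be smooth, so that the next fit can learn it. A CART forest gives no obvious reason for that. Its trees are discontinuous, they are chosen by maximising over the responses, and they change from step to step with the residuals.

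We answer all three questions for CART forests when many covariates are noisy measurements of a few latent factors, a standard model for correlated high-dimensional data. Each forest reduces the error by a factor proportional to the tree depth, and we find the exact constant. No other splitting rule improves on this order. Tuning a single forest therefore cannot replace a boosting step, and neither can a polynomial increase in the sample size.

The proof treats the path of a test point through a tree as a sequential experiment about its latent factors. The main step is to show that the bias of this greedy experiment is smooth to any prescribed order, up to a remainder smaller than any prescribed power of $1/D$. We obtain this from a stable linear recursion for the moments of the derivatives of the log-posterior.

We define the estimator in §2. In §3 we give the conditions, the expansion of the error and the lower bound. Earlier work and the limits of the results are discussed in §4. All proofs are in the appendix.

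## 2 Defining Boosted Forests

The data $(X_i,Y_i)_{i=1}^n$ are i.i.d. with $X_i\in\mathbb R^d$. A tree is grown on a resample of size $k\le n$, drawn with or without replacement. At each node, a fresh set of $m$ candidate covariates is drawn uniformly at random.

A *top-down rule* either stops at the node or splits it along one of the candidates. It may use the data in any measurable way, but it may not use the candidates of later nodes. The depth is at most $D$, and each leaf predicts the mean response of its resampled points.

Fix $\alpha\in(0,1/4)$. The *CART rule* considers all splits on the candidates that leave at least a fraction $\alpha$ of the node's resampled points on each side. It takes one that most reduces the sum of squares, breaking ties arbitrarily. It stops at depth $D$, or when no such split exists. The same responses determine the splits and the leaf values.

A forest is the average of $B$ trees with independent resamples and candidates. Put $\hat F_0=0$ and $e^{(0)}_i=Y_i$. Having built $j$ forests, we fit a new one to $(X_i,e_i^{(j)})_{i=1}^n$ and add it to $\hat F_j$ to obtain $\hat F_{j+1}$. The residuals may be updated in either of two ways.

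- *In-bag:* subtract from $e_i^{(j)}$ the average of all the new trees at $X_i$.
- *Out-of-bag:* subtract the average of the new trees whose resample omits $i$, or zero if there are none. For resampling without replacement we then require $\limsup k/n<1$.

Our results hold for both. Thus $\hat F_1$ is a random forest (Breiman, 2001a), and $\hat F_2$ is Variant II of the one-step boosted forest of Ghosal and Hooker. The number $M$ of forests is fixed throughout.

## 3 Analysing Boosted Forests

### 3.1 The Model and Its Conditions

**Condition 1.** The observations are distributed as $(X,Y)$, where
$$X^{(a)}=\lambda_a\cdot Z+\xi_a\quad(a=1,\dots,d),\qquad Y=f(Z)+\varepsilon .$$
The unobserved factor $Z\sim N(0,I_r)$, the noises $\xi_a\sim N(0,1)$ and the centred sub-Gaussian error $\varepsilon$ are independent. The loadings satisfy $|\lambda_a|\le\Lambda$. The function $f$ is $C^\infty$, and $f$ and $\nabla f$ grow at most polynomially. The quantities $r,\Lambda,f$ and the law of $\varepsilon$ do not depend on $n$.

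Trees are invariant under increasing transformations of each covariate, so unequal noise variances and Gaussian copula factor models are included.

Call a sequence *negligible* if it is $o((\log n)^{-a})$ for every $a$. Let $n_{\rm leaf}$ be the largest permitted number of leaves, which is $2^D$ for CART.

**Condition 2.** We have $D\to\infty$, $D=O(\log n)$ and $\log d=O(\log n)$. The sequences $n_{\rm leaf}/k$, $1/B$ and $m/d$ are negligible.

For example, bootstrap trees of depth $\lfloor\log_2n-(\log\log n)^2\rfloor$ are allowed.

**Condition 3.** One of the following holds.

(a) There is one factor and $1/\Lambda\le|\lambda_a|\le\Lambda$. The loadings and $m$ are otherwise arbitrary.

(b) The number $r$ of factors is arbitrary, and the loadings are drawn i.i.d. from a fixed law $\nu$ with a compactly supported $C^\infty$ density. The number $m$ is fixed and at least $m_0$, a constant depending only on $M$ and $r$.

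Case (a) includes equicorrelated covariates and the common choice $m=\lfloor\sqrt d\rfloor$.

For an independent test point, write $R_M=f(Z)-\hat F_M(X)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm over the test point, with the fitted model held fixed. Under Condition 3 the Gaussian Poincaré inequality gives $\|f(Z)-\mathbb E[Y\mid X]\|^2=O_P(1/d)$. So $\|R_M\|^2$ is the excess risk up to a negligible term.

### 3.2 The Exact Bias

Let $(\lambda^1,\dots,\lambda^m)$ be the loadings of a random candidate set in case (a), and an i.i.d. sample from $\nu$ in case (b). We call this vector a *menu*. Define
$$h(u)=\frac2\pi\,\mathbb E\max_{j\le m}(\lambda^j\cdot u)^2,\qquad U=\left(\tfrac12\nabla h\right)^{-1}.$$
The map $U$ is well defined, and it is smooth and nonzero away from the origin (§A.4). Wherever $\nabla g\neq0$, put
$$\mathcal Ng(z)=z\cdot U(\nabla g(z))-\operatorname{div}\big[U(\nabla g)\big](z).$$
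This is a Finsler Laplacian for the Gaussian measure. Its iterate $\mathcal N^jf$ is smooth on the open set $\mathcal O_j$, where
$$\mathcal O_0=\mathbb R^r,\qquad \mathcal O_{j+1}=\{z\in\mathcal O_j:\nabla\mathcal N^jf(z)\ne0\}.$$

**Theorem 1.** *Assume Conditions 1–3, and let all trees use the CART rule.*

*(i) For every compact $\mathcal K\subset\mathcal O_M$,*
$$\big\|\big(D^MR_M-\mathcal N^Mf(Z)\big)\mathbf 1\{Z\in\mathcal K\}\big\|\xrightarrow{p}0 .$$

*(ii) If $f(z)=\beta\cdot z$ with $\beta\ne0$, then $\|D^MR_M-U^M(\beta)\cdot Z\|\xrightarrow{p}0$, where $U^M$ is the $M$th iterate of $U$. Hence*
$$\|R_M\|^2=(1+o_P(1))\,|U^M(\beta)|^2\,D^{-2M}.$$

The formula is simplest in case (a), or when $\nu$ is rotation invariant. Then $h(u)=h_0|u|^2$, and $\mathcal N=h_0^{-1}(z\cdot\nabla-\Delta)$ is a multiple of the Ornstein–Uhlenbeck operator. Each forest multiplies the degree-$j$ Hermite component of the leading error by $j/(h_0D)$. For a nonconstant polynomial $f$, the set $\mathcal O_M$ then has full measure. For a linear signal,
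$$\frac{\text{risk of the one-step boosted forest}}{\text{risk of the random forest}}=\frac{1+o_P(1)}{(h_0D)^2},$$
and every later step gains the same factor.

### 3.3 Optimality over Splitting Rules

**Theorem 2.** *Assume Conditions 1 and 2, and let each forest use any top-down rule. If $f$ is not constant, then*
$$\|R_M\|^2\ge(1-o_P(1))\,\frac{\operatorname{Var}f(Z)}{(1+\Lambda^2D)^{2M}} .$$
*For $M=1$ this holds for every $m\le d$.*

A tree whose splits leave a fixed fraction of the points on each side automatically has depth $O(\log n)$. So the bound applies to all such balanced trees, provided their average leaf size exceeds every power of $\log n$. The two theorems together give the following.

**Corollary 1.** *Assume Conditions 1–3 with $m_0$ large enough for $M$ and for $M+1$ forests, and let $f(z)=\beta\cdot z$ with $\beta\ne0$.*

*(i) The smallest order of risk among the procedures of Theorem 2 is $(\log n)^{-2M}$. CART attains it with $D\asymp\log n$.*

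*(ii) Fix $\epsilon\in(0,1)$. Train $M+1$ CART forests of depth $\asymp\log n$ on $\lceil n^\epsilon\rceil$ observations, subject to Condition 2. Train any $M$ forests covered by Theorem 2 on all $n$ observations. The ratio of the first risk to the second is $O_P((\log n)^{-2})$.*

## 4 Further Discussions

### 4.1 Comparison with Earlier Results

Bühlmann and Yu (2003) showed that refitting residuals raises the order of the bias for smoothing splines. Cornillon, Hengartner and Matzner-Løber (2011) treat multivariate linear smoothers. For tree ensembles, bias expansions and higher-order corrections are known when the partitions ignore the response; see Arlot and Genuer (2014), Hang et al. (2021), and Cattaneo, Klusowski and Underwood (2023).

The limit theorems of Zhou and Hooker (2022) and Fang, Tan and Hooker (2025) assume that tree structures eventually stop adapting. Those of Dombry and Duchamps (2026) concern softmax trees and are centred at a population boosting path. We know of no earlier theorem showing that boosting raises the order of the bias of a greedy forest.

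For a single greedy forest, Scornet, Biau and Vert (2015) prove consistency, and Chi et al. (2022) and Klusowski and Tian (2024) give upper bounds on the risk. Tan, Agarwal and Yu (2022) give lower bounds for single trees. The closest viewpoint to ours is that of Mei, Fan, Leng and Lv (2026). They regard a branch of population CART as sequential allocation among random candidates, and derive risk bounds for one forest in a linear model.

Several of our ingredients have precedents. Yan, Lewis and Stocking (2004) use regression trees as adaptive tests. First-order convergence of greedy designs goes back to Wynn (1970); see also Li and Zhao (2024). The factor $2/\pi$ is the familiar efficiency of adaptive one-bit estimation (Kipnis and Duchi, 2022). Expansions for adaptive designs that hold after averaging against a smooth function are due to Woodroofe (1989). Averaged expansions cannot be iterated, because they do not exclude a rapidly oscillating bias. Proposition 1 below supplies the expansion with derivatives that iteration requires.

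### 4.2 Scope of the Results

The rates are logarithmic, and a method that estimates the factors directly would converge much faster. Our optimality statement concerns forests only.

We do not treat fully grown trees, a fixed number of covariates, or a number of forests growing with $n$. The choice $m=d/3$ is covered only by the lower bound for a single forest. With several factors, we have not tried to make $m_0$ small.

The theorem also has a consequence for inference. In Theorem 1(ii), any interval centred at $\hat F_M(X)$ with length $o_P(D^{-M})$ has coverage tending to zero. Intervals that account only for variance can therefore fail in this model even after boosting.

## 5 Conclusion

In factor models, every forest fitted to the residuals of greedy forests removes one further order of bias. The leading error is obtained by iterating a single differential operator, which is determined by the loadings and the number of candidate covariates. For linear signals, changing the splitting rule can improve only the constant, whereas adding a forest improves the exponent.

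## A Proofs

### A.1 Three Ingredients

A random variable is *negligible* if it is bounded by a negligible sequence outside an event of negligible probability. If it is also bounded by a power of $\log n$, then its conditional expectations are negligible by Markov's inequality.

While forest $j+1$ is being built, *the past* means the loadings, the data and the first $j$ forests. Put $\bar R_j(z)=\mathbb E[R_j\mid Z=z]$, with the past held fixed. For a tree partition $\mathcal P$, let $\Pi_{\mathcal P}$ denote conditional expectation given the leaf containing $X$. Define
$$K_jg(z)=\mathbb E\big[\Pi_{\mathcal P}\,g(Z)\mid Z=z\big],$$
where we also average over the partition $\mathcal P$ of one tree of forest $j+1$, given the past. This operator is a self-adjoint contraction on $L^2(N(0,I_r))$ and fixes constants.

Let $\hat P$ be the empirical measure of that tree's resample. Write
$$\hat{\mathcal E}(\mathcal P)=\max_T\hat P(2e^{(j)}T-T^2),$$
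with the maximum over functions constant on the leaves of $\mathcal P$. Each CART split maximises the increase in $\hat{\mathcal E}$.

**Lemma 1.** *Under Conditions 1 and 2, for any top-down rules and each $j<M$, the following are negligible:*

*(a) $\sup_{\mathcal P}\big|\hat{\mathcal E}(\mathcal P)-\|\Pi_{\mathcal P}R_j\|^2\big|$, over tree partitions with at most $n_{\rm leaf}$ leaves;*

*(b) $\|R_{j+1}-\bar R_{j+1}(Z)\|$;*

*(c) $\|\bar R_{j+1}-(I-K_j)\bar R_j\|$.*

*For $j=0$, part (c) does not need the condition on $m/d$.*

Next we describe an idealised path through a tree. Let $\pi_0$ be the $N(0,I_r)$ density, and let $\phi,\Phi$ be the univariate standard normal density and distribution function. Draw $Z\sim\pi_0$.

At each time $t=1,\dots,D$ an independent menu is drawn. A *policy* chooses a *question* $(\lambda_t,\theta_t)$, with $\lambda_t$ taken from the menu. It may use the history, the menu and auxiliary randomness, but not $Z$. It receives the answer
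$$s_t=\operatorname{sign}(\lambda_t\cdot Z+\xi_t-\theta_t),$$
where $\xi_t$ is a fresh standard normal variable. The posterior given the history $\mathcal F_t$ is
$$\pi_t(z)\propto\pi_0(z)\prod_{i\le t}\Phi\big(s_i(\lambda_i\cdot z-\theta_i)\big).$$

For a target function $g$ and a question $(\lambda,\theta)$, define
$$Q_t=\int\Phi(\lambda\cdot z-\theta)\,d\pi_t(z),\qquad \Gamma_t=\frac{\big|\operatorname{Cov}_{\pi_t}\big(g(Z),\Phi(\lambda\cdot Z-\theta)\big)\big|}{\sqrt{Q_t(1-Q_t)}} .$$
We call $\Gamma_t$ the *gain*; its square is the variance of $g(Z)$ explained by the answer. The question is *$a$-balanced* if $a\le Q_t\le1-a$.

A policy is *$\eta$-greedy for $g$* if every question it asks is $\alpha/2$-balanced, and no $2\alpha$-balanced question from the current menu has a gain larger by more than $\eta$. The operator of a policy is
$$Kg(z)=\mathbb E_z\int g\,d\pi_D,$$
where $\mathbb E_z$ denotes expectation given $Z=z$.

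**Lemma 2.** *Assume Conditions 1–3 and the CART rule. For every $A$ there is $A^*=A^*(A,M)$ such that the following holds for each $j<M$ with probability tending to one. If $g$ is determined by the past, $|g|\le D^{2M+1}$ and $\|g-D^j\bar R_j\|\le D^{-A^*}$, then some $D^{-A}$-greedy policy for $g$ satisfies $\|Kg-K_jg\|\le D^{-A}$.*

**Proposition 1.** *For positive integers $q,A$ there are $q',A',m_0$, depending only on $q,A,r$, with the following property. Let the menus be as in Condition 3, with $m\ge m_0$ in case (b). Fix $L\ge1$, and let $\Omega\subset\{|z|\le\log D\}$ be open. Suppose that $|g|\le D^L$ everywhere, and that on the $1/L$-neighbourhood of $\Omega$ the function $g$ is $C^{q'}$ with*
$$|\nabla g|\ge1/L,\qquad|\nabla^ig|\le L\quad(1\le i\le q').$$
*If $D\ge D_0$, then for every $D^{-A'}$-greedy policy for $g$ there is a function $\sigma$ such that*
$$\sup_\Omega\big|D(g-Kg)-\mathcal Ng-\sigma\big|\le D^{-A},\qquad\|\sigma\|_{C^q(\Omega)}\le D^{-1/20}.$$
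*The threshold $D_0$ does not depend on $g$, $\Omega$ or the policy. In case (a) it does not depend on $m$ or the loadings either.*

### A.2 Proofs of the Theorems

*Proof of Theorem 1.* We choose exponents backwards, starting from $q_M=A_M=1$. Given $(q_{j+1},A_{j+1})$, apply Proposition 1 with $(q,A)=(q_{j+1},A_{j+1}+1)$, and put $q_j=\max(q',q_{j+1}+2)$. Choose $A_j\ge A_{j+1}+2$ so large that Lemma 2 applies with $A=\max(A',A_{j+1}+2)$. Let $m_0$ be the largest value required by these $M$ uses of the proposition.

For (i), let $\Omega_j$ be the $(M+1-j)\rho$-neighbourhood of $\mathcal K$, with $\rho$ so small that $\overline{\Omega_0}\subset\mathcal O_M$. For (ii), let $\Omega_j=\{|z|<\log D-j\}$, and note that $\mathcal N^jf(z)=U^j(\beta)\cdot z$. In both cases, for $j<M$, the gradient of $\mathcal N^jf$ is bounded away from zero on $\Omega_j$. Its derivatives of each positive order are bounded there.

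We claim that, with probability tending to one, there are functions $g_j$ determined by the past such that
$$|g_j|\le D^{2j+1},\qquad\|g_j-D^j\bar R_j\|\le D^{-A_j},\qquad\|g_j-\mathcal N^jf\|_{C^{q_j}(\Omega_j)}\le C(\log D)^jD^{-1/20}.\tag{1}$$
The function $g_0=f\,\mathbf 1\{|z|\le2\log D\}$ satisfies (1), by the Gaussian tail bound.

Given $g_j$, take the policy from Lemma 2 and apply Proposition 1 on $\Omega_{j+1}$. Define $g_{j+1}=\mathcal Ng_j+\sigma$ on $\Omega_{j+1}$, and $g_{j+1}=D(g_j-Kg_j)$ elsewhere. The first bound in (1) is immediate. For the second, Lemma 1(c) gives
$$\|g_{j+1}-D^{j+1}\bar R_{j+1}\|\le D^{-A_{j+1}-1}+D\|Kg_j-K_jg_j\|+2D\|g_j-D^j\bar R_j\|+\text{negligible},$$
which is at most $D^{-A_{j+1}}$ for large $n$. For the third, recall that $U$ is smooth away from zero. Near $\mathcal N^jf$, the map $\mathcal N$ is therefore Lipschitz from $C^{q_{j+1}+2}$ to $C^{q_{j+1}}$, with constant $O(\log D)$. This proves (1).

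Part (i) follows from (1) at $j=M$ and Lemma 1(b). So does part (ii), because $|g_M|\le D^{2M+1}$ and $\mathbb P(Z\notin\Omega_M)\le e^{-c\log^2D}$. ∎

*Proof of Theorem 2.* Fix a tree of depth at most $D$. Let $W_t=Z+G_t/\Lambda$ for $t\le D$, with independent $G_t\sim N(0,I_r)$. We simulate the path of the test point as follows. If covariate $a$ is first needed at step $t$, give it the value
$$\lambda_a\cdot W_t+(1-|\lambda_a|^2/\Lambda^2)^{1/2}G_t',$$
where $G'_t$ is a fresh standard normal variable. This reproduces the joint law of $Z$ and the leaf.

The mean $\bar W$ is sufficient for $Z$, and $\bar W-Z\sim N(0,I_r/s)$ with $s=\Lambda^2D$. Expanding a centred function $g$ in Hermite polynomials gives the Gaussian maximal correlation bound
$$\|\Pi_{\mathcal P}g\|^2\le\|\mathbb E[g(Z)\mid\bar W]\|^2\le\frac s{1+s}\|g\|^2 .$$
Averaging over the tree yields $\langle g,(I-K_j)g\rangle\ge\|g\|^2/(1+s)$. By Cauchy–Schwarz, $I-K_j$ divides the standard deviation of any function by at most $1+s$.

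Applying Lemma 1(c) $M$ times now gives
$$\|R_M\|\ge\operatorname{sd}\bar R_M(Z)\ge(1+s)^{-M}\operatorname{sd}f(Z)-\text{negligible}.$$
Since $D=O(\log n)$, the result follows. ∎

### A.3 From Sample Trees to Greedy Policies

*Proof of Lemma 1.* Outside an event of negligible probability, all responses are bounded by a power of $\log n$. The same is then true of all residuals and trees. We work on this event. Truncating $Y$ or $f(Z)$ at such a level has a negligible effect in $L^2$.

Let $\mathcal T$ be the class of $[-1,1]$-valued functions that are constant on the leaves of a tree with at most $n_{\rm leaf}$ leaves. These trees partition $2n$ points in at most $(Cnd)^{n_{\rm leaf}}$ ways. Rounding the leaf values gives a $1/n$-net on those points of logarithmic size $O(n_{\rm leaf}\log n)$. Symmetrisation and Hoeffding's inequality then show that
$$\sup_{T,T'\in\mathcal T}\big(|(\hat P-P)TT'|+|(\hat P-P)YT|\big)\le(\log n)^C\sqrt{n_{\rm leaf}/k}\tag{2}$$
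with probability $1-O(1/n)$, where $P$ is the law of $(X,Y)$. A resample without replacement is itself i.i.d. from $P$. With replacement, we apply the argument to the data, and then to the resample given the data.

*Out-of-bag residuals.* Write $e_i^{(j)}=Y_i-\hat F_j(X_i)+\delta_i$. We show that $n^{-1}\sum_i|\delta_i|$ is negligible, treating one forest at a time. In the in-bag case $\delta_i=0$.

Let $o_i$ indicate that a tree's resample omits $i$, and put $\bar o=\mathbb Eo_i\ge c$. Given the past, the trees are i.i.d. Up to a negligible Monte Carlo error, the out-of-bag and full averages at $X_i$ therefore differ by $\mathbb E[(o_i/\bar o-1)T(X_i)]$. Let $\varsigma_i$ be the sign of this number. The mean absolute difference is at most a power of $\log n$ times
$$\mathbb E\sup_{T\in\mathcal T}\Big|\frac1n\sum_i\varsigma_i(o_i/\bar o-1)T(X_i)\Big| .$$
For fixed $T$ this average is centred and sub-Gaussian at scale $n^{-1/2}$. This follows from Hoeffding's inequality for sampling without replacement, or from bounded differences for sampling with replacement. The net above makes the supremum negligible. The next resample is independent of $\delta$, so $\hat P|\delta|$ is negligible too.

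*(a)* The function $\hat F_j$ is a convex combination of members of $\mathcal T$, multiplied by a power of $\log n$. By (2),
$$\hat P(2e^{(j)}T-T^2)-\mathbb E(2R_jT-T^2)$$
is negligible, uniformly over tree functions bounded by a power of $\log n$. After truncating $f$, both maximisers on a given partition obey such a bound. This proves (a).

Since $\|T-\Pi_{\mathcal P}R_j\|^2=\|\Pi_{\mathcal P}R_j\|^2-\mathbb E(2R_jT-T^2)$, we also find that the fitted tree is negligibly close to $\Pi_{\mathcal P}R_j$ in $L^2$.

*(b)* Take two trees $T,T'$ of the same forest. Form $X'$ from $X$ by redrawing, given $Z$, the at most $D$ coordinates that $T$ inspects at $X$. Given $Z$ and the trees, $X'$ has the same law as $X$ and is independent of $T(X)$.

We have $T'(X')=T'(X)$ unless the path of $X$ in $T'$ uses a redrawn coordinate. The candidates are uniform, so this has probability at most $mD^2/d$. Hence $\mathbb E\operatorname{Cov}(T(X),T'(X)\mid Z)$ is negligible, and the mean conditional variance of the forest given $Z$ is at most $(\log n)^C(1/B+mD^2/d)$. Summing over the forests proves (b).

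*(c)* The new forest is negligibly close to the expectation of one tree given the past. That tree is negligibly close to $\Pi_{\mathcal P}R_j$, and hence to $\Pi_{\mathcal P}\bar R_j(Z)$ by (b). Conditioning on $Z$ gives (c). When $j=0$ we have $R_0=\bar R_0(Z)$, so (b) is not needed. ∎

*Proof of Lemma 2.* Call a quantity *small* if it is $O(D^{-a})$, where $a$ can be made as large as desired by increasing $A^*$. Negligible quantities are small. By Lemma 1(a) and (b), except on resamples of small probability,
$$D^{2j}\hat{\mathcal E}(\mathcal P)=\|\Pi_{\mathcal P}g\|^2+\text{small}\qquad\text{uniformly in }\mathcal P.\tag{3}$$

Call a node *faithful* if it contains resampled points, and its empirical and population conditional probabilities differ by at most $\alpha/4$ for every coordinate half-space. Fix a level of the tree. Split each unfaithful node by an offending half-space, and label the pieces by the sign of $\hat P-P$. A node $v$ contributes at least $c\alpha P(v)$ to the resulting discrepancy. By (2), the unfaithful nodes have negligible total probability.

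In a faithful node, CART makes a split that is $3\alpha/4$-balanced in the population. Every $3\alpha/2$-balanced split on the candidates is admissible for it.

At the same level, consider the faithful nodes where a $3\alpha/2$-balanced candidate split has a larger population gain for $g$ than CART's split. In each, replace CART's split by the best such split. This cannot increase $\hat{\mathcal E}$ for the partition at the next level. So (3) shows that
$$\sum_{v\text{ faithful}}P(v)\big(\Gamma_{\rm best}(v)^2-\Gamma_{\rm CART}(v)^2\big)_+$$
is small. Apply Markov's inequality and sum over the $D$ levels. Except with small probability, every split on the path of the test point is $3\alpha/4$-balanced, and its gain is at least $\Gamma_{\rm best}$ minus a small amount.

We now construct the policy. It draws a resample as auxiliary randomness. At each step it converts the menu into a candidate set and finds CART's split at the current node. It asks the corresponding question, and moves to the child indicated by the answer.

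In case (a), the menu already comes from a candidate set. In case (b), we couple each $\lambda^i$ to a uniform index $a^i$ so that $\mathbb E|\lambda^i-\lambda_{a^i}|$ is the Wasserstein distance between $\nu$ and the empirical law of the loadings. Comparing the two laws on a grid shows that this distance has mean $O(d^{-1/(r+2)})$. It is thus negligible, as is the probability of repeated indices within a menu.

With probability $1-O(mD^2/d)$, no candidate has already been used on the path. Given $Z$, an unused covariate exceeds $\theta$ with probability $\Phi(\lambda_a\cdot Z-\theta)$. The joint laws of $Z$ and the history, under the tree and under the policy, are therefore negligibly close in total variation.

The two posteriors are then negligibly close outside histories of negligible probability. So are the probabilities and gains of all balanced questions on the menu. Hence the policy meets the definition of $D^{-A}$-greediness at every step, except with small probability.

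From the first failure onwards, replace it by any $D^{-A}$-greedy policy. The joint law and the posteriors change by a small amount. For $|\psi|\le1$ we have $\mathbb E[\psi(Z)Kg(Z)]=\mathbb E[\psi(Z)\int g\,d\pi_D]$, and the same identity holds for $K_j$ with the tree's posterior. So $Kg-K_jg$ is small in $L^1$. It is bounded by $2D^{2M+1}$, and hence small in $L^2$. ∎

### A.4 The Bias of a Greedy Policy

This section proves Proposition 1. Throughout, $z$ lies in the $1/(2L)$-neighbourhood $\Omega'$ of $\Omega$, and probabilities are conditional on $Z=z$ unless stated otherwise. All bounds are uniform in $z$, $g$, $\Omega$ and the policy.

The notation $\tilde O$ hides powers of $\log D$. An event holds *with overwhelming probability* if its complement has probability $O(D^{-a})$ for every $a$. Set
$$q_1=q+30(q+r+2),\qquad N=40q_1(A+2),\qquad J=2N+5,\qquad A'=N+1,$$
$$t_*=\lceil\log^{20}D\rceil,\qquad t_0=\lceil D^{1/(2q_1)}\rceil .$$
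We will need only finitely many derivatives, their number depending on $q_1,N,r$. A function is *regular* if that many of its derivatives are uniformly bounded. The constants $q'$ and $m_0$ are chosen last, large enough to ensure this wherever it is asserted.

**Elementary facts.** Let $\ell=\log\Phi$. Up to a constant, $\ell(y)+y^2/2$ is the cumulant generating function of the half-normal law. Its derivatives are cumulants of a truncated $N(y,1)$ law, which is strongly log-concave. Hence $-1<\ell''<0$, every higher derivative is bounded, and $|\ell'(y)|\le C(1+|y|)$.

Let $w=\phi/\sqrt{\Phi(1-\Phi)}$, so that $w(0)^2=2/\pi$. Enclosing a square in a disc gives $(2\Phi(y)-1)^2<1-e^{-y^2}$ for $y\neq0$, and thus $w(y)<w(0)$. The maximum is nondegenerate, since $(\log w^2)''(0)=4/\pi-2<0$.

For $u\neq0$, let $\lambda^*(u)$ maximise $|\lambda^j\cdot u|$ over the menu, and put $G(u)=\frac2\pi\mathbb E[\lambda^*\lambda^{*\top}]$. In case (a), $G$ is a constant bounded above and below. In case (b), rotate $u$ to the first axis. Then $u$ enters the integral only through the smooth density, so $G$ and all other moments of $\lambda^*(u)$ are smooth. By compactness of the sphere, $G\succeq cI$.

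We have $h(u')\ge u'^\top G(u)u'$, with equality at $u'=u$. Therefore
$$\tfrac12\nabla h(u)=G(u)u,\qquad\tfrac12\nabla^2h(u)\succeq G(u).\tag{4}$$
So $h$ is strongly convex, and $U(x)$ is the unique maximiser of $2x\cdot u-h(u)$. It is smooth and nonzero for $x\neq0$.

Finally, $\pi_t$ has covariance at most $I$, by the Brascamp–Lieb inequality. A balanced threshold therefore lies within a constant of the posterior mean of $\lambda\cdot Z$. Each answer has posterior probability at least $\alpha/2$, so it moves the posterior mean by at most a constant. The offsets $y_i=\lambda_i\cdot z-\theta_i$ thus always satisfy
$$|y_i|\le C(i+\log D).\tag{5}$$

**The state.** Define
$$V_t^j=t^{-1}\nabla^j\log\pi_t(z),\qquad v_t=(V_t^1,\dots,V_t^J),\qquad H_t=-V_t^2 .$$
Each $V_t^j$ with $j\ge2$ is bounded. The state evolves by
$$(t+1)v_{t+1}=tv_t+\zeta_{t+1},\qquad\zeta_i=\big((s_i\lambda_i)^{\otimes j}\ell^{(j)}(s_iy_i)\big)_{j\le J},\tag{6}$$
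where $s_i=1$ with conditional probability $\Phi(y_i)$. The conditional law of $\zeta_i$ is unchanged if $(\lambda_i,y_i)$ is replaced by its negative.

**Lemma 3.** *With overwhelming probability, for all $t_*\le t\le D$,*
$$|V_t^1|\le Ct^{-1/2}\log D,\qquad H_t\succeq cI.\tag{7}$$

*Proof.* The quantity $s_i\ell'(s_iy_i)$ is the conditional mean of $\xi_i$ given the answer. So $tV_t^1+z$ is a martingale with sub-Gaussian increments, which gives the first bound.

Let $\rho_i$ be the Hellinger affinity between the laws Bernoulli$(\Phi(y_i))$ and Bernoulli$(Q_{i-1})$ of the $i$th answer. By Bayes' formula,
$$\big(\pi_t(z)/\pi_0(z)\big)^{-1/2}\prod_{i\le t}\rho_i^{-1}$$
is a martingale of mean one. Since $-\nabla^2\log\pi_t\preceq(1+\Lambda^2t)I$, we have $\pi_t(z)\le(Ct)^{r/2}$. Also $\pi_0(z)\ge e^{-C\log^2D}$. Markov's inequality gives $\prod_{i\le D}\rho_i^{-1}\le e^{C\log^2D}$ with overwhelming probability.

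Define $C_0$ by $\Phi(-C_0)=\alpha/4$. If $|y_i|>C_0$, then balance implies $\rho_i\le1-c$. So this happens for only $O(\log^2D)$ indices.

For a unit vector $e$, every other index contributes at least $c\min_j(\lambda^j\cdot e)^2$ to $t\,e^\top H_te$, with the minimum taken over that step's menu. These minima are i.i.d. and bounded, and their mean is bounded below. Hoeffding's inequality and a finite net of unit vectors finish the proof. ∎

**Laplace expansions.** Suppose that $t\ge t_*$ and (7) holds at time $t$. On the sphere of radius $t^{-1/2}\log^2D$ about $z$, Taylor's formula gives $\log\pi_t\le\log\pi_t(z)-c\log^4D$. By concavity,
$$\pi_t\{z':|z'-z|>t^{-1/2}\log^2D\}=O(D^{-a})\quad\text{for every }a.\tag{8}$$
Inside this ball, $\log\pi_t(z+x)-\log\pi_t(z)=tP_{v_t}(x)+\tilde O(t^{-N-2})$, where
$$P_v(x)=\sum_{j\le J}V^j[x^{\otimes j}]/j! .$$
This polynomial has a unique maximiser $x(v)$ near zero, which depends smoothly on $v$. Put $H(v)=-\nabla^2P_v(x(v))$.

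Substitute $x=x(v_t)+t^{-1/2}x'$ and expand against the Gaussian weight, as in Laplace's method. If $\psi$ is bounded by a power of $D$ and has enough bounded derivatives near $z$, we obtain
$$\int\psi\,d\pi_t=\sum_{i=0}^{N+1}t^{-i}(\mathcal D_i\psi)(z+x(v_t))+\tilde O(t^{-N-2}).\tag{9}$$
Here $\mathcal D_0$ is the identity. For $i\ge1$, $\mathcal D_i$ is a differential operator of order at most $2i$ that annihilates constants and has coefficients smooth in $v_t$. The second-order part of $\mathcal D_1$ is $\frac12\operatorname{tr}(H(v_t)^{-1}\nabla^2)$.

In particular, the posterior covariance is $H_t^{-1}/t+\tilde O(t^{-3/2})$. With $u_t=H_t^{-1}\nabla g(z)$, Taylor's formula and (8) give
$$t\operatorname{Cov}_{\pi_t}(\psi,g)=\nabla\psi(z)\cdot u_t+\tilde O(t^{-1/2})\|\psi\|_{C^2}.\tag{10}$$

Describe a question by $\lambda$ and $y=\lambda\cdot z-\theta$. By (8), $Q_t=\Phi(y)+o(1)$. So the question asked has $|y|\le C_0$, and every question with $|y|\le c$ is $2\alpha$-balanced.

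Insert (9) into the definition of the gain. The term of order $t^0$ in the covariance cancels, and for $|y|\le C_0$ we get
$$t\,\Gamma_t=|\gamma(\lambda,y;v_t,1/t,z)|+\tilde O(t^{-N-1}).\tag{11}$$
The function $\gamma(\lambda,y;v,\tau,z)$ is regular for $\lambda$ in any fixed ball, and is odd in $(\lambda,y)$. At $\tau=0$,
$$\gamma(\lambda,y;v,0,z)=(\lambda\cdot u(v))\,w\big(y+\lambda\cdot x(v)\big),\qquad u(v)=H(v)^{-1}\nabla g(z+x(v)).\tag{12}$$

**The limit of the state.** Put $u^*=U(\nabla g(z))$. Let $v^*(z)$ be the mean of $\zeta$ for the question $(\lambda^*(u^*),0)$. It is a regular function of $z$, and its first two components are $0$ and $-G(u^*)$. Write $\Delta_t=v_t-v^*$.

**Lemma 4.** *With overwhelming probability, $|u_D-u^*|=\tilde O(D^{-1/4})$, and $|\Delta_t|\le t^{-1/20}$ for all $t_0\le t\le D$.*

*Proof.* Start at $t_*$, and stop the process if (7) fails. By (10), $t\,\Gamma_t=|\lambda\cdot u_t|w(y)+\tilde O(t^{-1/2})$. The question $(\lambda,y)$ asked next therefore satisfies
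$$w(y)^2(\lambda\cdot u_t)^2\ge\tfrac2\pi\max_j(\lambda^j\cdot u_t)^2-\tilde O(t^{-1/2}).\tag{13}$$

Write $g'=\nabla g(z)$ and $\mathcal I_t=tH_t$, and consider
$$\mathcal W_t=(u_t-u^*)^\top\mathcal I_t(u_t-u^*)=t^2g'^\top\mathcal I_t^{-1}g'-2t\,g'\cdot u^*+u^{*\top}\mathcal I_tu^* .$$
We have $\mathcal I_{t+1}=\mathcal I_t+\omega\lambda\lambda^\top$, where $\omega=-\ell''(sy)\in(0,1)$. Given the question, $\omega$ has mean $w(y)^2\le2/\pi$. The Sherman–Morrison formula gives
$$\mathcal W_{t+1}-\mathcal W_t=2g'\cdot u_t-\omega(\lambda\cdot u_t)^2-2g'\cdot u^*+\omega(\lambda\cdot u^*)^2+O(1/t).$$
By (13), the conditional mean of this increment is at most
$$[2g'\cdot u_t-h(u_t)]-[2g'\cdot u^*-h(u^*)]+\tilde O(t^{-1/2}).$$
The difference of the brackets is nonpositive, by the definition of $u^*$. The increments are bounded, so Azuma's inequality gives $\mathcal W_t=\tilde O(t^{1/2})$. Hence $|u_t-u^*|=\tilde O(t^{-1/4})$.

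Thus (13) holds with $u^*$ in place of $u_t$ and an error $\epsilon=\tilde O(t^{-1/4})$. In case (b), except with conditional probability $O(\sqrt\epsilon)$, the largest $|\lambda^j\cdot u^*|$ exceeds zero and all the others by at least $C\sqrt\epsilon$. The same comparison of gains, before squaring, gives
$$w(y)|\lambda\cdot u^*|\ge w(0)\max_j|\lambda^j\cdot u^*|-O(\epsilon).$$
It follows that $\lambda=\lambda^*(u^*)$ and $y^2=O(\sqrt\epsilon)$. In case (a), $|\lambda|$ is within $O(\epsilon)$ of its maximum and $y^2=O(\epsilon)$.

In both cases $\mathbb E[\zeta_{t+1}\mid\mathcal F_t]=v^*+\tilde O(t^{-1/16})$. By (6) and Azuma's inequality, $|\Delta_t|=\tilde O(t^{-1/16})$. For $t\ge t_0$ and large $D$, this is at most $t^{-1/20}$. ∎

Call the history at a time $t\ge t_0$ *good* if (7) holds and $|\Delta_t|\le t^{-1/20}$.

**Lemma 5.** *Let $\psi$ be a monomial of degree at most $N$. On good histories,*
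$$\mathbb E[\psi(\zeta_{t+1})\mid\mathcal F_t]=\Psi_\psi(\Delta_t,1/t;z)+O(t^{-N/20}),$$
*where $\Psi_\psi$ is a polynomial in its first two arguments with coefficients regular in $z$. The polynomial for the vector $\zeta_{t+1}$ itself equals $v^*+\mathcal J\Delta+O(|\Delta|^2)$ when its second argument is zero. All eigenvalues of $\mathcal J$ are real and nonpositive.*

*Proof.* Write $p=(\Delta,\tau)$ and $a=|\lambda\cdot u^*(z)|$. By (4), $u(v^*)=u^*$. So (12) shows that $\gamma$ and its derivatives in $(\lambda,y)$ are within $O(|p|)$ of those of $(\lambda\cdot u^*)w(y)$. Define
$$\bar\gamma(\lambda)=\max_{|y|\le C_0}|\gamma(\lambda,y)|=w(0)a+O(|p|).$$

On the region $|p|\le ca$, the maximiser $y^*(\lambda)$ is unique, and
$$|y^*|\le C|p|/a,\qquad\bar\gamma(\lambda)-|\gamma(\lambda,y)|\ge ca(y-y^*)^2 .\tag{14}$$
There $|\partial_y^2\gamma(\lambda,y^*)|\ge ca$. Implicit differentiation bounds the derivatives of order $i$ of $y^*$ and $\bar\gamma$, in $(\lambda,p,z)$, by $O(a^{-C_i})$. The exponent $C_i$ depends only on $i$. On the same region, $\bar\gamma$ has derivative at least $c$ in the direction $\operatorname{sign}(\lambda\cdot u^*)u^*$.

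Let $\bar\psi(\lambda,y)$ be the mean of $\psi(\zeta)$ given the question. This is a smooth function.

*Case (a).* Here $a\ge c$, and $\bar\gamma$ is even and increases in $|\lambda|$ with slope at least $c$. Let $\lambda_{\max}=\max_j|\lambda^j|$. By greediness, (11) and (14), the question asked is, up to sign, within $O(t^{-N/2})$ of $(\lambda_{\max},y^*(\lambda_{\max}))$. We take $\Psi_\psi$ to be the Taylor polynomial of degree $N$, in $p$, of $\mathbb E\bar\psi(\lambda_{\max},y^*(\lambda_{\max}))$.

*Case (b).* Let $F(e)=\nu\{\bar\gamma\le e\}$. For $e\ge C|p|$, the set $\{\bar\gamma\le e\}$ is a slab between two graphs, on which $a\asymp e$. The implicit function theorem and the smoothness of the density give three bounds in this range:

- $F(e)\le Ce$;
- $F'(e)\le C$;
- the derivatives of order $i$ of $F$ in $(e,p,z)$ are $O(e^{-C_i'})$, with $C_i'$ depending only on $i$.

Call the member of the menu with the largest $\bar\gamma$ the winner. It has $a\ge t^{-1/40}$, except with probability $O(t^{-m/40})$. It then lies in the region $|p|\le ca$, and its optimal threshold is $2\alpha$-balanced. Except with further probability $O(t^{-N/2})$, it beats all the others by at least $t^{-N/2}$.

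Outside these events, (11) and (14) force the policy to choose the winner, with $|y-y^*|=O(t^{-N/3})$. Since $\zeta_{t+1}$ is bounded on good histories, for large $m_0$ we obtain
$$\mathbb E[\psi(\zeta_{t+1})\mid\mathcal F_t]=\int_{a\ge t^{-1/40}}m\,\bar\psi(\lambda,y^*(\lambda))\,F(\bar\gamma(\lambda))^{m-1}\,\nu(d\lambda)+O(t^{-N/20}).\tag{15}$$

The derivatives of order $i$ of the integrand in $(p,z)$ are $O(a^{m-C_i''})$, with $C_i''$ depending only on $i$. Choose $m_0$ so that all derivatives needed are $O(a^{2N})$.

Expand the integrand in $p$ to degree $N$. The remainder is $O(t^{-N/20})$. Extend each coefficient by zero to the set $a=0$. It is then regular in $z$, because its derivatives tend to zero there. Extending the integrals of the coefficients to all $\lambda$ costs $O(t^{-N/20})$. These integrals define $\Psi_\psi$.

*The eigenvalues.* At $\tau=0$, formula (12) shows that the winner is $\lambda^*(u(v))$ and that $y^*=-\lambda\cdot x(v)$. Let $b(v)$ be the mean of $\zeta$ for this question. Then $b(v^*)=v^*$, and $\mathcal J$ is the derivative of $b$ at $v^*$.

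The first component of $b$ vanishes identically, because a score has mean zero. When $V^1=0$ we have $x(v)=0$, and $b$ depends only on $H=-V^2$. Its second component is then $-G(H^{-1}g')$.

So $\mathcal J$ is block triangular for the decomposition into $V^1$, $V^2$ and the remaining components. Its only possibly nonzero diagonal block is the derivative of $H\mapsto G(H^{-1}g')$ at $H=G(u^*)$. This block is the composition
$$\delta H\ \mapsto\ \delta u=-G^{-1}\,\delta H\,u^*\ \mapsto\ G'[\delta u],$$
with $G$ and its derivative $G'$ evaluated at $u^*$. Composing the two maps in the opposite order preserves the nonzero eigenvalues. By differentiating the identity in (4), the opposite composition is
$$\delta u\ \mapsto\ -G^{-1}G'[\delta u]\,u^*=-G^{-1}\big(\tfrac12\nabla^2h(u^*)-G\big)\delta u .$$
The matrix $G$ is positive definite, and the bracket is positive semidefinite by (4). So the eigenvalues are real and nonpositive. ∎

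**Lemma 6.** *There is a function $S$ with $\sup_{\Omega'}|g-Kg-S|\le D^{-A-1}$ and $\|S\|_{C^{q_1}(\Omega')}\le CD$.*

*Proof.* Let $\mu_t(z)$ be the vector of moments $\mathbb E_z\Delta_t^\kappa$, over multi-indices with $1\le|\kappa|\le N$. By (6),
$$\Delta_{t+1}=\Delta_t+(\zeta_{t+1}-v^*-\Delta_t)/(t+1).$$
Expand $\Delta_{t+1}^\kappa$ and apply Lemma 5. On good histories, monomials in $\Delta_t$ of degree above $N$ are $O(t^{-N/20})$. The other histories contribute $O(D^{-a})$ for every $a$, by (5) and Lemmas 3 and 4. For $t\ge t_0$ we obtain
$$\mu_{t+1}=\Big(I+\frac{\mathcal A}t+\frac{\mathcal B_t}{t^2}\Big)\mu_t+\frac{c_t}{t^2}+O(t^{-1-N/20}),\tag{16}$$
where $\mathcal A,\mathcal B_t,c_t$ are regular in $z$, uniformly in $t$.

The matrix $\mathcal A$ represents the operator $(b(v^*+\Delta)-v^*-\Delta)\cdot\nabla_\Delta$ on polynomials without constant term, truncated at degree $N$. This operator does not lower the degree, so $\mathcal A$ is block triangular. Its eigenvalues in degree $i$ are sums of $i$ eigenvalues of $\mathcal J-I$. By Lemma 5, they are real and at most $-1$.

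Since $\mathcal A$ is bounded, its Schur form gives $\|e^{s\mathcal A}\|\le Ce^{-7s/8}$. The norm defined by
$$|x|_z^2=\int_0^\infty e^{3s/2}|e^{s\mathcal A}x|^2\,ds$$
is thus uniformly equivalent to the Euclidean norm. In this norm, the matrix multiplying $\mu_t$ in (16) has norm at most $1-1/(2t)$. Consequently, any sequence with $x_{t+1}=(I+\mathcal A/t+\mathcal B_t/t^2)x_t+e_t/t$ satisfies
$$\sup_{t\ge t_0}|x_t|\le C\Big(|x_{t_0}|+\sup_{t\ge t_0}|e_t|\Big).\tag{17}$$

Let $\tilde\mu_t$ solve (16) without its remainder, starting from $\tilde\mu_{t_0}=\mu_{t_0}$. By (17),
$$|\mu_D-\tilde\mu_D|\le Ct_0^{-N/20}\le CD^{-A-2}.$$
Now differentiate the recursion for $\tilde\mu_t$ in $z$. Each derivative satisfies a recursion with the same matrix, in which $e_t$ is controlled by derivatives of lower order. By (17) and induction,
$$\|\tilde\mu_D\|_{C^{q_1}}\le C(1+\|\mu_{t_0}\|_{C^{q_1}}).$$

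To bound the initial value, let $\mathbb E^\circ$ be expectation when the policy receives fair coin flips as answers. This law does not depend on $z$, and
$$\mathbb E_z\Delta_{t_0}^\kappa=\mathbb E^\circ\Big[\Delta_{t_0}(z)^\kappa\prod_{i\le t_0}2\Phi(s_iy_i(z))\Big].$$
By (5), the logarithm of the product has gradient $O(t_0^2)$, and its higher derivatives are $O(t_0)$. The derivatives of $\Delta_{t_0}(z)$ are bounded. Also $\mathbb E_z(1+|\Delta_{t_0}|)^N\le C$, by the sub-Gaussian bound in Lemma 3. Hence $\|\mu_{t_0}\|_{C^{q_1}}\le Ct_0^{2q_1}\le CD$.

Finally, apply (9) at time $D$ and expand in $\Delta_D$. On good histories, $g(z)-\int g\,d\pi_D$ is within $O(D^{-N/20})$ of a polynomial of degree $N$ in $\Delta_D$ with regular coefficients. Take expectations and replace $\mu_D$ by $\tilde\mu_D$. The result is the required function $S$. ∎

The bound on $S$ in Lemma 6 is crude, but its power of $D$ does not grow with the number of derivatives. This lets us turn an averaged expansion into one with derivatives. Put $\varrho=D^{-1/(10(q+r+2))}$.

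**Lemma 7.** *If $z_0\in\Omega$ and $\psi$ is smooth and supported in the ball of radius $\varrho$ about $z_0$, then*
$$\Big|\int\psi\,\big(D(g-Kg)-\mathcal Ng\big)\,dz\Big|\le D^{-1/5}\|\psi\|_{C^2}.$$

*Proof.* Now let $Z\sim\pi_0$, and let $\mathcal U\subset\Omega'$ be the ball of radius $2\varrho$ about $z_0$. On this ball, $\pi_0$ is within a factor 2 of $\pi_0(z_0)$. Put $\varphi=\psi\,\pi_0(z_0)/\pi_0$, so that $\|\varphi\|_{C^2}=\tilde O(1)\|\psi\|_{C^2}$. With $\hat g=\int g\,d\pi_D$,
$$\pi_0(z_0)\int\psi\,(g-Kg)\,dz=\mathbb E\big[\varphi(Z)(g(Z)-\hat g)\big]=\mathbb E\operatorname{Cov}_{\pi_D}(\varphi,g).$$

By conditioning on $\mathcal F_D$, the part of the last expectation from $Z\notin\mathcal U$ equals
$$\mathbb E\big[\pi_D(\mathcal U^c)\,\varphi(Z)(g(Z)-\hat g)\big].$$
Only values of $Z$ in the support of $\varphi$ contribute to this expression. By Lemma 3 and (8), it is $O(D^{-a})\pi_0(z_0)\|\psi\|_{C^2}$ for every $a$.

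For $Z\in\mathcal U$, formula (10) and Lemma 4 give, with overwhelming conditional probability,
$$D\operatorname{Cov}_{\pi_D}(\varphi,g)=\nabla\varphi(Z)\cdot U(\nabla g(Z))+\tilde O(D^{-1/4})\|\psi\|_{C^2}.$$
Integration by parts gives $\int\nabla\varphi\cdot U(\nabla g)\,\pi_0\,dz=\pi_0(z_0)\int\psi\,\mathcal Ng\,dz$. Dividing by $\pi_0(z_0)$ completes the proof. ∎

*Proof of Proposition 1.* Put $\sigma=DS-\mathcal Ng$. Lemma 6 gives the first assertion of the proposition. Lemmas 6 and 7 also give
$$\|\sigma\|_{C^{q_1}(\Omega')}\le CD^2,\qquad\Big|\int\psi\sigma\Big|\le2D^{-1/5}\|\psi\|_{C^2}$$
for $\psi$ as in Lemma 7.

Let $\chi$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,q_1$. Put $\chi_\varrho=\varrho^{-r}\chi(\cdot/\varrho)$. For $|\kappa|\le q$ and $z_0\in\Omega$, Taylor's formula gives
$$|\partial^\kappa\sigma(z_0)|\le|(\partial^\kappa\chi_\varrho*\sigma)(z_0)|+CD^2\varrho^{\,q_1-q}\le CD^{-1/5}\varrho^{-(q+r+2)}+CD^2\varrho^{\,q_1-q}.$$
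By the choices of $\varrho$ and $q_1$, the right side equals $CD^{-1/10}+CD^{-1}$. This is at most $D^{-1/20}$ for large $D$. ∎
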